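\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{theorem*}{Theorem}
\newtheorem{thmx}{Theorem}
\renewcommand{\thethmx}{\Alph{thmx}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\bfk{\boldsymbol{k}}
\def\bft{\boldsymbol{t}}
\def\bfx{\boldsymbol{x}}
\def\bfalpha{\boldsymbol{\alpha}}
\def\bftheta{\boldsymbol{\theta}}
\def\bfxi{\boldsymbol{\xi}}

\title{A short proof of the approximation theorem\\ for one-bit neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\"unt\"urk and Li proved that a function $f\in C^s([0,1]^d)$ with $\|f\|_\infty<1$ can be approximated within $\epsilon$, away from the boundary, by strict $\{\pm1\}$ quadratic and $\{\pm\frac12\}$ ReLU networks, the former having $O(\epsilon^{-2d/s})$ parameters. Their proof combines iterated Bernstein operators, stable $\Sigma\Delta$ quantization of arbitrary order, and a separate construction for each activation. We give a short, self-contained proof in which the output weights are the signed binary digits of Chebyshev coefficients and one construction serves both activations. The resulting error bound holds uniformly on the closed cube, and the two networks have $O(\epsilon^{-d/s}\log(1/\epsilon))$ and $O(\epsilon^{-d/s}\log^2(1/\epsilon))$ parameters.
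\end{abstract}

\section{Introduction}

\subsection{Motivation}

How well can a smooth function be approximated by a neural network whose nonzero parameters take only two values? G\"unt\"urk and Li \cite{GL} gave a quantitative answer for two activation functions by way of noise-shaping quantization. The purpose of this paper is to obtain their theorem from Taylor's formula, elementary Fourier analysis, and binary expansions.

\subsection{Quantized neural networks}

We work in the model of \cite{GL}.

\begin{definition}
A \emph{strict} network with activation $\beta\colon\R\to\R$ and $L$ layers is a composition
$$
W_L\circ\beta\circ W_{L-1}\circ\cdots\circ\beta\circ W_1,
$$
where the maps $W_i$ are affine and $\beta$ acts on each coordinate. Its \emph{nodes} are the output coordinates of $W_1,\dots,W_L$, and its \emph{parameters} are the nonzero weights and biases of these maps. It is \emph{$\{\pm a\}$-quantized} if each parameter equals $a$ or $-a$.
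\end{definition}

The \emph{size} of a network is the number of nodes plus the number of parameters, and all layers but the last are \emph{hidden}. Throughout, $(\beta,a)$ is either $(\rho,1)$ or $(\sigma,\frac12)$, where $\rho(t)=\frac12t^2$ is the quadratic activation and $\sigma(t)=\max(t,0)$ is the ReLU.

\subsection{The challenge: the theorem of G\"unt\"urk and Li}

Our target is the final main theorem of \cite[Section 1.4]{GL}.

\begin{theorem*}[G\"unt\"urk--Li]
Fix integers $s,d,n\geq1$, a direction $1\leq\ell\leq d$, and $\mu\in(0,1)$. Suppose that $f\in C^s([0,1]^d)$ satisfies $\|f\|_\infty\leq\mu$ and, when $s\geq3$, that $n\geq\frac{\sqrt{2^{s+1}}\,d}{4(1-\mu)}\|f\|_{C^1\mathrm{Lip}}$. Then the estimate
\begin{equation}
\label{eq:GL}
|f(\bfx)-f_{NN}(\bfx)|\lesssim_{s,d,\mu}\|f\|_{C^s}\min\big(1,n^{-s/2}x_\ell^{-s}(1-x_\ell)^{-s}\big),\qquad\bfx\in[0,1]^d,
\end{equation}
is achieved by a network of each of the following kinds, where the orders refer to $n\to\infty$:
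\begin{itemize}
\item a strict $\{\pm1\}$-quantized quadratic network with $O(n)$ layers and size $O(n^d)$;
\item a strict $\{\pm\frac12\}$-quantized ReLU network with $O(n\log n)$ layers and size $O((n^2+n^d)\log n)$.
\end{itemize}
\end{theorem*}

The proof in \cite{GL} approximates $f$ by a $\pm1$ combination of Bernstein polynomials. For this it needs a multivariate theory of iterated Bernstein operators, the existence of stable one-bit $\Sigma\Delta$ schemes of every order \cite{DD,Gun}, and the bounds of \cite{GL2} on higher differences of the Bernstein basis. That basis is then implemented twice, once for each activation, with strictness and the alphabet enforced in every building block.

\subsection{Main contributions}

We keep the division of the error into approximation, quantization and implementation from \cite{GL}, and change the system of functions. Let $q_k$ be the Chebyshev polynomial on $[0,1]$ normalized by
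\begin{equation}
\label{eq:cheb}
q_k\Big(\frac{1+\cos\theta}{2}\Big)=2\cos k\theta,
\end{equation}
and put $q_{\bfk}(\bfx):=q_{k_1}(x_1)\cdots q_{k_d}(x_d)$. Our approximants are the sums
\begin{equation}
\label{eq:fQ}
f_Q=\sum_{0\leq\bfk<m}\ \sum_{j=1}^b\tau_{j,\bfk}\,2^{-j}q_{\bfk},\qquad\tau_{j,\bfk}\in\{\pm1\}.
\end{equation}
The first theorem says that they approximate smooth functions.

\begin{thmx}
\label{thm:A}
Let $s,d,m,b\geq1$ be integers. For every $f\in C^s([0,1]^d)$ with $\|f\|_\infty\leq1$, the signs in \eqref{eq:fQ} can be chosen so that
$$
\|f-f_Q\|_\infty\lesssim_{s,d}\|f\|_{C^s}\,m^{-s}+m^d\,2^{-b}.
$$
\end{thmx}

The second says that one-bit networks compute them.

\begin{thmx}
\label{thm:B}
Let $f_Q$ be as in \eqref{eq:fQ}, let $\epsilon\in(0,1]$, and put $\lambda:=\log((m+b)/\epsilon)$.
\begin{itemize}
\item A strict $\{\pm1\}$-quantized quadratic network with $O(\log(m+b))$ layers and size $O(bm^d)$ implements $f_Q$ exactly.
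\item A strict $\{\pm\frac12\}$-quantized ReLU network with $O(\lambda\log(m+b))$ layers and size $O(\lambda bm^d)$ approximates $f_Q$ within $\epsilon$ on $[0,1]^d$.
\end{itemize}
The constants depend only on $d$. In both networks, the $\tau_{j,\bfk}$ affect only the signs of the weights in the last layer.
\end{thmx}

Together they give the main result.

\begin{thmx}
\label{thm:C}
Let $s,d,n\geq1$ be integers and let $f\in C^s([0,1]^d)$ with $0<\|f\|_\infty\leq1$. Put $\nu:=\min(1,\|f\|_{C^s})$ and $\Lambda:=\log(2n/\nu)$. Then the estimate
\begin{equation}
\label{eq:main}
\|f-f_{NN}\|_\infty\lesssim_{s,d}\|f\|_{C^s}\,n^{-s/2}
\end{equation}
is achieved by a network of each of the following kinds, with constants depending only on $s,d$:
\begin{itemize}
\item a strict $\{\pm1\}$-quantized quadratic network with $O(\Lambda)$ layers and size $O(n^{d/2}\Lambda)$;
\item a strict $\{\pm\frac12\}$-quantized ReLU network with $O(\Lambda^2)$ layers and size $O(n^{d/2}\Lambda^2)$.
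\end{itemize}
\end{thmx}

Theorem \ref{thm:C} contains the theorem of G\"unt\"urk and Li. Indeed, the case $f=0$ is trivial, the minimum in \eqref{eq:GL} is at least $n^{-s/2}$, and $\Lambda\leq2\log(2n)$ as soon as $n\geq1/\nu$. Section \ref{sec:small} shows that in either theorem the size must depend on $f$ when $f$ is very small.

\subsection{Why is this proof simpler?}

There is one reason for each part of the error.
\begin{enumerate}
\item Approximation. Under \eqref{eq:cheb}, Chebyshev sums become cosine sums. A single convolution gives both the rate $m^{-s}$ and coefficients in $[-1,1]$.
\item Quantization. The order $n^{-s/2}$ requires only about $n^{d/2}$ coefficients, whereas $n^d$ parameters are allowed. There is room to write out each coefficient in binary, so no noise shaping is needed.
\item Implementation. Strictness and the alphabet are imposed once, at the end, at the cost of a constant factor. Until then we may use linear nodes and small integer weights. The ReLU network is the quadratic network with each square replaced by an approximate square.
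\end{enumerate}

\subsection{Additional related work}

The individual devices used here are known. Our contribution is to combine them into a short proof of the whole theorem, and to obtain the improved bounds for quadratic networks.

The closest results concern the ReLU. Ding, Liu, Xiong and Shi \cite{DLXS} simulate real weights through binary expansions, and reach accuracy $\epsilon$ with $O(\epsilon^{-d/s}\log^2(1/\epsilon))$ weights equal to $\pm\frac12$. Beknazaryan \cite{Bek1,Bek2} reaches $O(\epsilon^{-d/s}\log(1/\epsilon))$ with depth $O(\log(1/\epsilon))$, so we claim no new rate for this activation. The replication of nodes in Lemma \ref{lem:strict} is used for the ReLU in \cite{Bek2}, and within individual blocks in \cite{GL}. The proofs in \cite{DLXS,Bek1,Bek2} quantize the constructions of Yarotsky \cite{Yar} and Schmidt-Hieber \cite{SH}, in which local Taylor polynomials are glued with hat functions. A quadratic network computes a polynomial and cannot implement a hat function. Our argument needs no localization, which is why it covers both cases.

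Chebyshev expansions were implemented with real weights, through the product formula \eqref{eq:product}, by Tang, Li and Yu \cite{TLY} for rectified power units and by Opschoor and Schwab \cite{OS} for the ReLU. Lemmas \ref{lem:quad} and \ref{lem:relu} follow their idea. Lemma \ref{lem:square} is Yarotsky's squaring network \cite{Yar}, written as an iteration with a conserved quantity. The formulas for $t$ and $uv$ in terms of $\rho$ are those used in \cite{GL}. Proposition \ref{prop:jackson} is a form of Jackson's theorem (see \cite[Chapter 7]{DL}), for which we include a standard proof. One-bit universal approximation is also a topic of the dissertation \cite{Na}, which we know only from its abstract.

\subsection{Organization}

Sections \ref{sec:approx}, \ref{sec:quan} and \ref{sec:imp} treat the three errors in turn and prove the three theorems. Section \ref{sec:remarks} collects some remarks. The explicit networks are in Appendix \ref{sec:app}. No result from the works cited above is used in the proofs.

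\subsection{Basic notation}

Logarithms are in base $2$. We write $A\lesssim_{s,d}B$ if $A\leq CB$ with $C$ depending only on $s,d$. Constants in $O(\cdot)$ depend only on $d$ unless we say otherwise. For $\bfk\in\Z^d$, the condition $0\leq\bfk<m$ applies to every coordinate. Finally, $\|f\|_{C^s}:=\max_{|\bfalpha|\leq s}\|\partial^{\bfalpha}f\|_\infty$. The norm $\|f\|_{C^1\mathrm{Lip}}$, which we do not use, is the largest of $\|f\|_{C^1}$ and the Lipschitz constants of the first partial derivatives.

\section{Approximation error}
\label{sec:approx}

By \eqref{eq:cheb}, we have $|q_k|\leq2$ on $[0,1]$, and
\begin{equation}
\label{eq:product}
q_0=2,\qquad q_1(x)=4x-2,\qquad q_{k+l}=q_kq_l-q_{k-l}\quad(k\geq l\geq0).
\end{equation}

\begin{proposition}
\label{prop:jackson}
For $f\in C^s([0,1]^d)$ and an integer $m\geq1$, there are real numbers $c_{\bfk}$ such that $|c_{\bfk}|\leq\|f\|_\infty$ and
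$$
\Big\|f-\sum_{0\leq\bfk<m}c_{\bfk}q_{\bfk}\Big\|_\infty\lesssim_{s,d}\|f\|_{C^s}\,m^{-s}.
$$
\end{proposition}

\begin{proof}
Substitute $x_\ell=\frac12(1+\cos\theta_\ell)$ and let $g(\bftheta):=f(\bfx)$. The function $g$ is even and $2\pi$-periodic in each variable, and $\|g\|_{C^s}\lesssim_{s,d}\|f\|_{C^s}$ by the chain rule. Fix a smooth $\chi\colon\R^d\to[0,1]$ that is even in each variable, supported in $(-1,1)^d$, and equal to $1$ near the origin. Write $\chi(\bfxi)=\int\kappa(\bft)e^{-\mathrm{i}\bfxi\cdot\bft}\,d\bft$. Then $\kappa$ is a Schwartz function with $\int\kappa=1$ and $\int\bft^{\bfalpha}\kappa(\bft)\,d\bft=0$ for $\bfalpha\neq0$. Define
$$
g_m(\bftheta):=\int_{\R^d}g(\bftheta-\bft/m)\,\kappa(\bft)\,d\bft.
$$
Expand $g$ about $\bftheta$ to order $s-1$. The Taylor polynomial contributes $g(\bftheta)$ to the integral, and the remainder is at most $\|g\|_{C^s}\|\bft\|_1^sm^{-s}$ in absolute value. Hence $\|g-g_m\|_\infty\lesssim_{s,d}\|f\|_{C^s}m^{-s}$.

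The Fourier coefficients of $g_m$ are $\chi(\bfk/m)\widehat g(\bfk)$. They are real, even in each $k_\ell$, bounded by $\|f\|_\infty$, and zero if some $|k_\ell|\geq m$. Grouping frequencies that differ only by signs gives
$$
g_m(\bftheta)=\sum_{0\leq\bfk<m}c_{\bfk}\prod_{\ell=1}^d2\cos k_\ell\theta_\ell=\sum_{0\leq\bfk<m}c_{\bfk}q_{\bfk}(\bfx),\qquad c_{\bfk}:=2^{-\#\{\ell\,:\,k_\ell=0\}}\chi(\bfk/m)\widehat g(\bfk).
$$
These coefficients have the required properties.
\end{proof}

\section{Quantization error}
\label{sec:quan}

\subsection{Signed binary digits}

Subtracting $2^{-j}$ with the appropriate sign takes any number in $[-2^{1-j},2^{1-j}]$ into $[-2^{-j},2^{-j}]$. Doing so for $j=1,\dots,b$, we find for every $c\in[-1,1]$ signs $\tau_1,\dots,\tau_b\in\{\pm1\}$ with
\begin{equation}
\label{eq:digits}
\Big|c-\sum_{j=1}^b\tau_j2^{-j}\Big|\leq2^{-b}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:A}}

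\begin{proof}
Apply \eqref{eq:digits} to each of the $m^d$ coefficients in Proposition \ref{prop:jackson}. Since $|q_{\bfk}|\leq2^d$, the sum changes by at most $(2m)^d2^{-b}$.
\end{proof}

\section{Implementation error}
\label{sec:imp}

\subsection{From relaxed to strict networks}

We build our networks in a more convenient class. Fix the constant $R:=2^{d+2}$.

\begin{definition}
A \emph{relaxed} network is defined like a strict one, except that each hidden node may apply either $\beta$ or the identity to its preactivation, and all weights and biases lie in $a\Z\cap[-R,R]$. A node that applies the identity is \emph{linear}.
\end{definition}

\begin{lemma}
\label{lem:strict}
The function on $\R^d$ implemented by a relaxed network with $L$ layers and size $S$ is implemented by a strict $\{\pm a\}$-quantized network with $L+1$ layers and size $O(S)$. Changing signs of weights in the last layer of the former only changes signs of weights in the last layer of the latter.
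\end{lemma}

\begin{proof}
Insert a first layer of linear nodes $ax_1,\dots,ax_d$, and divide the weights of the old first layer by $a$. Then make three changes.

\emph{Linear nodes.} Replace each hidden linear node, with preactivation $t$, by the activated nodes in
$$
t=\rho(t+1)-\rho(t)-\rho(1)\qquad\text{or}\qquad t=\sigma(t)-\sigma(-t),
$$
absorbing the signs into the outgoing weights. The network is now strict. Its parameters lie in $a\Z\cap[-2R,2R]$, and those of the first layer are $\pm a$.

\emph{Biases.} Add to each hidden layer a node with zero weights and bias $a$. For both activations it outputs $\beta(a)=\frac12$. Replace every other bias $c$ beyond the first layer by a weight $2c$ from the new node of the preceding layer. All parameters are now $\pm a$, except for weights leaving hidden nodes, which have the form $\pm pa$ with an integer $1\leq p\leq8R$.

\emph{Weights.} Replace each hidden node by $8R$ copies, which keep its bias and, in the first layer, its incoming weights. If a hidden node $u$ fed a node $v$ with weight $\pm pa$, let $p$ copies of $u$ feed each copy of $v$ (or $v$ itself, in the last layer) with weight $\pm a$. By induction on the layer, each copy has the same output as its original.

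Each change preserves the function and multiplies the size by $O(1)$. The claim about signs holds at every step.
\end{proof}

\subsection{Proof of Theorem \ref{thm:B}}

\begin{proof}
Lemma \ref{lem:quad} gives a relaxed quadratic network with $O(\log(m+b))$ layers and size $O(bm^d)$ that outputs the $bm^d$ functions $2^{-j}q_{\bfk}$ in \eqref{eq:fQ}. Lemma \ref{lem:relu}, with $\eta=\epsilon/(bm^d)$, gives a relaxed ReLU network that outputs each of them within $\eta$. Its depth and size are larger by a factor $O(\log((m+b)/\eta))=O(\lambda)$. To either network, append one output node with weights $\tau_{j,\bfk}$. The result equals $f_Q$ in the first case and is within $\epsilon$ of $f_Q$ in the second. Now apply Lemma \ref{lem:strict}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:C}}

\begin{proof}
Apply Theorems \ref{thm:A} and \ref{thm:B} with
$$
m=\lceil\sqrt n\,\rceil,\qquad\epsilon=\nu n^{-s/2},\qquad b=\lceil\log(2m^d/\epsilon)\rceil.
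$$
Each of $\|f\|_{C^s}m^{-s}$, $m^d2^{-b}$ and $\epsilon$ is at most $\|f\|_{C^s}n^{-s/2}$, which proves \eqref{eq:main}. The bounds on depth and size follow from $m^d\leq2^dn^{d/2}$, $b\lesssim_{s,d}\Lambda$, and $\log(m+b)\leq\lambda\lesssim_{s,d}\Lambda$.
\end{proof}

\section{Final remarks}
\label{sec:remarks}

\subsection{Functions of small norm}
\label{sec:small}

If $\|f\|_{C^s}\geq2^{-\sqrt n}$, then $\Lambda=O(\sqrt n)$, so the depths in Theorem \ref{thm:C} are $O(\sqrt n)$ and $O(n)$, and the sizes are $O(n^{(d+1)/2})$ and $O(n^{(d+2)/2})$. Thus the bounds of \cite{GL} hold throughout this range with constants depending only on $s,d$.

Some restriction of this kind is necessary, even for \eqref{eq:GL}. Fix $n$ so large that the bound in \eqref{eq:GL}, including its constant, is at most $\frac12\|f\|_{C^s}$ at the center of the cube. For a small constant function $f=c>0$, the network must then take a value in $[c/2,3c/2]$ there. There are only finitely many one-bit networks of a given size, so the size tends to infinity as $c\to0$.

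\subsection{Bits}

On the unit ball of $C^s([0,1]^d)$, Theorems \ref{thm:A} and \ref{thm:B} give uniform error $\epsilon\leq\frac12$ with $m\lesssim_{s,d}\epsilon^{-1/s}$ and $b\lesssim_{s,d}\log(1/\epsilon)$, both independent of $f$. As in \cite{GL}, the topology and the hidden layers are then fixed, so the positions of the zero weights carry no information about $f$. The network is specified by $bm^d\lesssim_{s,d}\epsilon^{-d/s}\log(1/\epsilon)$ bits. This improves on the order $\epsilon^{-2d/s}$ in \cite[Section 5.2]{GL}, and is within a logarithm of the metric entropy of the ball \cite{KT}.

\subsection{What the Bernstein approach gives in addition}

We have bypassed the two intermediate theorems of \cite{GL} on $\pm1$ combinations of Bernstein polynomials, and do not reprove them. They are of independent interest. They also lead to an algorithm that uses only samples of $f$ on a uniform grid, whereas our coefficients are integrals.

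\appendix
\section{Neural network constructions}
\label{sec:app}

\subsection{The relaxed quadratic network}

\begin{lemma}
\label{lem:quad}
There is a relaxed quadratic network with $O(\log(m+b))$ layers and size $O(bm^d)$ whose outputs are $2^{-j}q_{\bfk}$ for $1\leq j\leq b$ and $0\leq\bfk<m$. The absolute values of the weights entering any node sum to at most $4$, and for inputs in $[0,1]^d$ all preactivations lie in $[-R/2,R/2]$.
\end{lemma}

\begin{proof}
From outputs $u,v,w$ of one layer, two more layers and five nodes compute
$$
uv-w=\rho(u+v)-\rho(u)-\rho(v)-w,
$$
with $w$ passed through a linear node. Two layers can likewise compute $uv$, or copy $w$. By a \emph{round} we mean two layers in which any number of these operations are done side by side.

Let the first layer output $\rho(1)=2^{-1}$, $q_0(x_\ell)=2$ and $q_1(x_\ell)=4x_\ell-2$ for $1\leq\ell\leq d$. Suppose that a layer outputs $2^{-1},\dots,2^{-k}$ and $q_0(x_\ell),\dots,q_k(x_\ell)$ for every $\ell$. Since
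$$
2^{-(k+l)}=2^{-k}2^{-l}\qquad\text{and}\qquad q_{k+l}=q_kq_l-q_{k-l}\qquad(1\leq l\leq k),
$$
one round of $O(k)$ operations doubles $k$. After $\lceil\log(m+b)\rceil$ rounds and $O(m+b)$ operations, all factors of the products $2^{-j}q_{k_1}(x_1)\cdots q_{k_d}(x_d)$ are available. Form these products in $d$ further rounds, multiplying in one factor at a time and copying the unused ones. This takes $O(bm^d)$ operations.

The bound on the weights holds by construction. Every operand and every result lies in $[-2^d,2^d]$, so no preactivation exceeds $2^{d+1}=R/2$ in absolute value.
\end{proof}

\subsection{The relaxed ReLU network}

\begin{lemma}
\label{lem:square}
For each integer $r\geq1$, a relaxed ReLU network with $2r+2$ layers and size $O(r)$ approximates $\rho$ within $R^24^{-r}$ on $[-R,R]$.
\end{lemma}

\begin{proof}
Given $|t|\leq R$, start with three linear nodes $(w,h,z)=(t,R,0)$ and apply $r$ times the map
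$$
(w,h,z)\mapsto\Big(\frac{|w|}2-\frac h4,\ \ \frac h4,\ \ z+|w|-\frac h4\Big).
$$
One application takes two layers with weights in $\{0,\pm\frac12,\pm1\}$, the first of which outputs $\sigma(w)$, $\sigma(-w)$, $h/2$ and $z$. The map preserves the inequality $|w|\leq h$. It also preserves $z+w^2/h$, because
$$
\frac{(|w|/2-h/4)^2}{h/4}=\frac{w^2}h-|w|+\frac h4.
$$
At the end, therefore, $0\leq t^2/R-z=w^2/h\leq h=R4^{-r}$. Let the last layer output $\frac R2z$.
\end{proof}

\begin{lemma}
\label{lem:relu}
For $\eta\in(0,1]$, there is a relaxed ReLU network whose outputs are within $\eta$ of those in Lemma \ref{lem:quad} on $[0,1]^d$, and whose depth and size are larger by a factor $O(\log((m+b)/\eta))$.
\end{lemma}

\begin{proof}
Let $L$ be the number of layers in Lemma \ref{lem:quad}. Take the least $r\geq1$ for which $\delta:=R^24^{-r}$ satisfies $(5R)^L\delta\leq\eta$, so that $r=O(\log((m+b)/\eta))$. Replace each $\rho$-node by the network of Lemma \ref{lem:square}, whose first node $w$ takes over the incoming weights and the bias. Replace each linear node by a chain of $2r+2$ linear nodes. Depth and size are multiplied by $O(r)$.

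Let $e_i$ be the largest difference, for inputs in $[0,1]^d$, between the output of a node in layer $i$ and the output of its replacement, with $e_0=0$. Suppose that $i<L$ and $e_i\leq(5R)^i\delta$. Then $e_i\leq1$, so corresponding preactivations in layer $i+1$ differ by at most $4e_i\leq R/2$. Both therefore lie in $[-R,R]$, where $\rho$ and the identity are $R$-Lipschitz. Hence
$$
e_{i+1}\leq4Re_i+\delta\leq(5R)^{i+1}\delta.
$$
By induction, $e_L\leq\eta$.
\end{proof}

\end{document}
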